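# A short proof of the landscape theorem for contrastive and non-contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pokle, Tian, Li and Risteski (2022) separated contrastive from non-contrastive learning on a sparse coding model. Every non-negative encoder minimizes the non-contrastive loss, while only permutation matrices minimize the contrastive loss. Their proof replaces the contrastive loss by a large-batch surrogate, bounds the surrogate from below, and analyzes the case of equality. We obtain both parts of their theorem from one chain of two inequalities that holds sample by sample. The argument applies directly to the loss as defined, for every batch size and in the infinite-batch limit. It also determines all the minimizers of the non-contrastive loss.

## 1 Introduction

Self-supervised methods train an encoder to agree on two augmented views of a data point. Contrastive learning (CL) also pushes apart the views of different points, whereas non-contrastive learning (non-CL) does not. One might hope that the difference is harmless once collapsed encoders are excluded. The main theorem of Pokle et al. (2022, Theorem 1) shows that it is not, already for one-hot data and a single ReLU layer.

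In this paper, we give a simpler proof of that theorem. The masks and the batch make the value of the contrastive loss awkward to work with, but that value is never needed. The identity encoder is optimal on every sample at once, so the minimizers are the encoders that tie with it on every sample.

## 2 Overview of Results

**Theorem** (informal). *For randomly masked one-hot data and a one-layer ReLU encoder whose weight matrix has unit columns:*

- *the non-contrastive minimizers are exactly the non-negative matrices;*
- *the contrastive minimizers are exactly the permutation matrices, whatever the batch size.*

The formal statement is in Section 5 and the proof is in Appendix A.1. It simplifies the original proof in three ways.

1. **No surrogate.** The original proof passes through two approximations of the loss and asserts that the minimizers are unchanged. We work with the loss itself, so there is nothing to transfer.
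2. **No loss values.** The original proof derives an explicit lower bound for each loss. We use only that the losses are monotone, and evaluate no expectation.
3. **One equality analysis.** The original proof treats the non-contrastive loss separately, then gives three arguments by contradiction and a converse for the contrastive loss. Here both parts, in both directions, are read off from the two gaps in one chain of inequalities.

We do not consider the results of Pokle et al. on training dynamics.

## 3 Related Work

**The landscape theorem.** The model and theorem are due to Pokle et al. (2022), and we know of no other proof. We keep three elementary facts from theirs: ReLU does not increase norms, ReLU outputs have non-negative inner products, and a non-negative orthogonal matrix is a permutation matrix. Our contribution is the shorter route from these facts to the theorem.

**Non-negative features.** Kini et al. (2024) show that non-negativity forces the minimizers of the supervised contrastive loss to form an orthogonal frame. Nguyen et al. (2026) study a general family of convex, monotone losses. They reduce to class means and then use monotonicity to obtain orthogonality, which is the closest argument to ours outside the source paper. These two works assign one class to each input, so they do not directly cover masking, where all data points share the view $0$. Wang et al. (2024) use non-negativity to identify features up to permutation for the spectral contrastive loss.

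**Margins and large batches.** Writing a contrastive loss in terms of margins is standard; see Arora et al. (2019), who also study negatives that collide with the anchor's class. The infinite-batch limit below is the one used by Wang and Isola (2020). Our proof does not rely on any of the results cited in this section.

## 4 Problem Setup

**Notation.** Let $[d]=\{1,\dots,d\}$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. We write $\mathcal U$ for the set of $d\times d$ matrices whose columns $W_{*i}$ have unit Euclidean norm, and $\mathcal U_\ge$ for those among them with non-negative entries.

**Data generating process.** We use the setting of Theorem 1 of Pokle et al.: the dictionary is the identity, there is no noise, and the latent is one-hot. Thus $x$ is uniform on $\{e_1,\dots,e_d\}$. We take $d\ge2$, so that negative samples exist.

**Augmentation.** A mask is a diagonal matrix with independent Bernoulli($\alpha$) diagonal entries, where $0<\alpha\le1$. The positive views are $a_1=D_1x$ and $a_2=D_2x$. A negative view is $b=D'x'$, where $x'$ is uniform among the data points other than $x$. All masks are drawn independently. A triple $(a_1,a_2,b)$ is *possible* if it occurs with positive probability. There are finitely many possible triples.

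**Network architecture.** As in the original theorem, the encoder has no bias:
$$h(a)=\mathrm{ReLU}(Wa),\qquad W\in\mathcal U .$$
The *alignment* and the *margin* of a triple are
$$S^+=\langle h(a_1),h(a_2)\rangle,\qquad \Delta(b)=S^+-\langle h(a_1),h(b)\rangle .$$

**Non-contrastive loss function.** The theorem gives the online and target networks the same weights, and the stop-gradient does not affect the value of the loss. Hence
$$L_{\text{non-CL}}(W,W)=2-2\,\mathbb E\,S^+ . \tag{1}$$

**Contrastive loss function.** Fix $\tau>0$, and let $b_1,\dots,b_B$ be negative views, independent given $x$. The loss is
$$
L^{B}_{\rm CL}(W)=-\mathbb E\log\frac{e^{\tau S^+}}{e^{\tau S^+}+\sum_{k=1}^B e^{\tau\langle h(a_1),h(b_k)\rangle}}
=\mathbb E\log\Big(1+\sum_{k=1}^B e^{-\tau\Delta(b_k)}\Big). \tag{2}
$$
Pokle et al. let $B\to\infty$. After subtracting the constant $\log B$, the loss converges to
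$$
L^{\infty}_{\rm CL}(W)=\mathbb E\log\sum_b \Pr(b\mid x)\,e^{-\tau\Delta(b)} . \tag{3}
$$
This follows from the law of large numbers given $(x,a_1,a_2)$ and bounded convergence, since the margins take finitely many values.

We need only one property of these formulas: **(1) is strictly decreasing in the alignment of each possible triple, and (2) and (3) are strictly decreasing in the margin of each possible triple.**

## 5 Results

### 5.1 Landscape analysis

**Theorem 1** (Minimizers of the two losses). *In the setting of Section 4:*

*(a)* $\operatorname{argmin}_{W\in\mathcal U}L_{\text{non-CL}}(W,W)=\mathcal U_\ge$.

*(b) For every $B\in\{1,2,\dots,\infty\}$, $\operatorname{argmin}_{W\in\mathcal U}L^B_{\rm CL}(W)$ is the set of permutation matrices.*

Theorem 1 of Pokle et al. consists of the inclusion $\supseteq$ in (a) and the large-batch case of (b).

Part (a) supplies infinitely many bad minimizers that are not collapsed. For example, let $J$ be the all-ones matrix and take
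$$W=\frac{J+tI}{\sqrt{(1+t)^2+d-1}},\qquad 0<t\le1 .$$
These matrices lie in $\mathcal U_\ge$ and are invertible, yet none of their entries exceeds $2/\sqrt{d+3}$.

The proof is in Appendix A.1. It bounds the margin by the alignment, and the alignment by the inner product of the raw views. The non-contrastive loss asks for equality in the second bound, and the contrastive loss asks for equality in both.

**Remark 1** (the surrogate). The surrogate analyzed by Pokle et al. is $d$ times the loss (2) for a batch containing one masked view of each data point other than $x$. It is also strictly decreasing in every margin, so our proof covers it without change.

**Remark 2** (negative samples). The condition $x'\ne x$ is part of the original definition of the loss, and it cannot be dropped. Appendix A.2 shows that without it a collapsed encoder can beat every permutation matrix.

## 6 Conclusion

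Permutation matrices maximize all margins simultaneously, and no other matrix in $\mathcal U$ does. This is why they are the contrastive minimizers for every temperature, masking rate and batch size. The non-contrastive loss sees only the alignments, and every non-negative matrix in $\mathcal U$ maximizes those.

---

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 Proof for Theorem 1

**Theorem** (Theorem 1 restated). *Over $\mathcal U$, (a) the minimizers of $L_{\text{non-CL}}$ are the non-negative matrices, and (b) for $1\le B\le\infty$, the minimizers of $L^B_{\rm CL}$ are the permutation matrices.*

*Proof.* Every possible triple satisfies
$$\Delta(b)\;\le\;S^+\;\le\;\langle a_1,a_2\rangle . \tag{A.1}$$
Indeed, each view is either its data point or $0$, and $h(0)=0$. So both inequalities are equalities outside the following two cases, which occur for all $i\ne j$.

- If $a_1=a_2=e_i$, the right gap is $1-\|\mathrm{ReLU}(W_{*i})\|^2$, the sum of the squares of the negative entries of $W_{*i}$.
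- If $a_1=e_i$ and $b=e_j$, the left gap is $\langle\mathrm{ReLU}(W_{*i}),\mathrm{ReLU}(W_{*j})\rangle\ge0$.

Thus the right inequality is tight on all possible triples if and only if $W\ge0$. Both are tight on all possible triples if and only if, in addition, the columns have pairwise disjoint supports. Since $d$ disjoint nonempty subsets of $[d]$ are singletons and the columns have unit norm, this says exactly that $W$ is a permutation matrix.

The bound $\langle a_1,a_2\rangle$ does not depend on $W$, and $W=I$ attains it throughout (A.1). By strict monotonicity, $W$ therefore minimizes $L_{\text{non-CL}}$ exactly when every alignment attains the bound, and minimizes $L^B_{\rm CL}$ exactly when every margin does. These are claims (a) and (b). ∎

### A.2 Counterexample for Remark 2

This section is not used in the proof of Theorem 1.

Let $\alpha<1$, and suppose instead that $x'$ is uniform on all $d$ data points, so that $\Pr(b=e_j\mid x)=\alpha/d$ for every $j$. The matrix $-I\in\mathcal U$ sends every view to $0$, so (3) gives $L^\infty_{\rm CL}(-I)=0$.

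For a permutation matrix $P$, we have $\Delta(b)=\langle a_1,a_2-b\rangle$. The integrand of (3) vanishes when $a_1=0$. Conditioning on the complementary event, which has probability $\alpha$, gives
$$
L^\infty_{\rm CL}(P)=\alpha\Big[\log\Big(1-\frac\alpha d+\frac\alpha d\,e^{\tau}\Big)-\alpha\tau\Big]
>\alpha\Big[(1-\alpha)\tau-\log\frac d\alpha\Big].
$$
Hence, under this sampling rule, no permutation matrix is a minimizer once $\tau\ge\log(d/\alpha)/(1-\alpha)$.
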